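# Pose Filters on SE(3) under Zero-Mean Noise: Worst-Case Error Floors of the Semi-direct and Direct Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-direct pose filter reconstructs an attitude from each set of vector readings and filters the result. A direct filter uses the normalized readings. This paper asks how small a steady-state bound on the true error any causal filter of either kind can guarantee. The noise has zero mean and known power but unknown waveform, the velocity measurements are exact, and one landmark lies within range $L$. Neither architecture can average the noise out.

For least-squares reconstruction from any number of unnormalized vectors, let $s<0.3$ be the noise power divided by the smallest eigenvalue of the attitude information matrix. The optimal error angle satisfies $s\le\sin2\varphi\le s+s^2/4$, and $\sin2\varphi=s$ under an explicit eigenvalue gap condition. For two normalized vectors, the optimal angle is found in closed form, provided each noise is weaker than its signal and the angle is below $90^\circ$. In the exact cases the optimal position error is $L\sin\varphi$. With two references, a memoryless front end permits zero error if and only if it is injective. Filters attaining the upper bounds are given, with transient estimates that allow bounded velocity errors.

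**Index Terms:** Attitude, pose estimation, SO(3), SE(3), prescribed performance, semi-direct filter, direct filter, Wahba's problem, minimax error.

## I. Introduction

Aerial, underwater and space vehicles infer their pose from velocity sensors, landmarks and body-frame readings of known directions. Two non-collinear directions determine the attitude algebraically through Wahba's problem [2], which is solved by QUEST [3] or SVD [4]. Low-cost readings are too noisy for this to suffice, so they are filtered over time.

Nonlinear filters commonly process each reading before any averaging takes place. Some first reconstruct the attitude or pose [5], [6]. Others first scale each reading to unit length [5], [7]. A third group filters the raw vectors and forms the attitude afterwards [8], [9]. Related work treats stochastic velocity noise [10], globally minimum-energy estimation [11] and scalar measurements [12].

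Hashim, Brown and McIsaac [1] designed a semi-direct and a direct filter on $\mathbb{SE}(3)$ whose errors follow a prescribed performance function into a residual set chosen by the user. Their analysis takes the vector readings to be exact, and they compare the two architectures by computational cost. This leaves two questions. How small can the residual set be when the readings are noisy? Does the answer depend on the architecture?

It is classical that a nonlinear estimate has a bias of second order in the noise [13]. The same effect limits particular rules for averaging eigenvector estimates [14], [15]. Those results leave open whether a better rule, using the whole record, can remove the bias. Here the optimization is over all causal filters, in the spirit of Huber's minimax bias [16]. The lower bounds use the standard device of two indistinguishable scenarios, as in the exact theory of differentiators [17]. To the author's knowledge, the floors below have not been determined before.

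The contributions concern worst-case zero-mean noise, exact velocities and one landmark.

1. For least-squares reconstruction with noise ratio $s<0.3$, the floor satisfies $s\le\sin2\varphi\le s+s^2/4$. It equals $\frac12\arcsin s$ under an eigenvalue gap condition (Theorem 1).
2. For two normalized vectors, the floor is found exactly when each noise is weaker than its signal and the floor is below $90^\circ$ (Theorem 2).
3. Every memoryless reconstruction that is continuous on some open set has a positive floor. With two references, so does every non-injective front end (Theorem 3).
4. The architectures are strictly ordered (Corollary 1). Take two equally weighted references at an angle $\iota\le80^\circ$, each with small noise power $\sigma_0^2$. To leading order, the raw, direct and semi-direct floors are

$$0,\qquad \frac{\sigma_0^2}{2\sin(\iota/2)},\qquad \frac{\sigma_0^2}{2\sin^2(\iota/2)}.$$

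Reconstruction therefore squares the penalty for poor sensor geometry, and no later processing can undo this.

Section II fixes notation, and Section III formulates the problem. Section IV presents the filters and the matching lower bounds. Section V evaluates the floors, and Section VI concludes.

## II. Preliminaries and Mathematical Identities

The Euclidean norm is $\|\cdot\|$, $[a]_\times b=a\times b$, and $x_+=\max\{x,0\}$. The symbol $\angle$ denotes the angle between two vectors or between two rotations. The normalized distance used in [1] is
$$\|R\|_I=\tfrac14{\rm Tr}\{\mathbf I_3-R\}=\sin^2\big(\angle(R,\mathbf I_3)/2\big).$$

Let $v=(v_1,\dots,v_N)$ be unit reference vectors with weights $k_i>0$. The space $H=(\mathbb R^3)^N$ carries the inner product $\langle y,z\rangle=\sum_ik_iy_i^\top z_i$ and the norm $|\cdot|$. A $3\times3$ matrix acts on $H$ componentwise. Define
$$M=\sum_ik_iv_iv_i^\top,\qquad \bar M={\rm Tr}\{M\}\mathbf I_3-M.$$
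Let $m_1\ge m_2\ge m_3$ be the eigenvalues of $M$, and let $u_1$ be a unit eigenvector for $m_1$. The smallest eigenvalue of the information matrix $\bar M$ is $\lambda=m_2+m_3$.

For a unit vector $a$, put
$$c_a=aa^\top v,\qquad p_a=v-c_a,\qquad q_a=[a]_\times v,\qquad \lambda_a=a^\top\bar Ma\ge\lambda.$$
The vectors $c_a,p_a,q_a$ are mutually orthogonal, and $|p_a|^2=|q_a|^2=\lambda_a$. Rodrigues' formula gives
$$\exp(\vartheta[a]_\times)v=c_a+\cos\vartheta\,p_a+\sin\vartheta\,q_a,\tag{1}$$
$$|\exp(\vartheta[a]_\times)v-v|^2=4\lambda_a\sin^2(\vartheta/2).\tag{2}$$
If $D$ is symmetric and commutes with $M$, then
$$\langle Dv,[\omega]_\times v\rangle={\rm Tr}\{[\omega]_\times MD\}=0.\tag{3}$$
For unit vectors $b,b'$ and $\alpha\in[0,\pi/2]$,
$$\|b-\cos\alpha\,b'\|\le\sin\alpha+\big(\angle(b,b')-\alpha\big)_+.\tag{4}$$
Indeed, the left side is nondecreasing and 1-Lipschitz in the angle, and equals $\sin\alpha$ at the angle $\alpha$.

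Let $\mathcal W(y)$ be a rotation $U$ maximizing $\langle y,Uv\rangle$, with ties broken measurably. This is the solution of Wahba's problem. Define
$$C_U=\{y:\langle y,Uv\rangle\ge\langle y,Gv\rangle\ \ \forall G\in\mathbb{SO}(3)\},\qquad f_U(x)=\min_{y\in C_U}|x-y|^2.$$
The closed convex cone $C_U$ contains all readings that produce $U$. The function $f_U$ is convex and continuously differentiable. Its gradient is $2(x-y^*)$, where $y^*$ is the nearest point of $C_U$. Also, $f_{GU}(Gx)=f_U(x)$ for every rotation $G$.

## III. Problem Formulation with Prescribed Performance

### A. Pose Kinematics and Measurements

The pose $(R,P)\in\mathbb{SE}(3)$ obeys $\dot R=R[\Omega]_\times$ and $\dot P=RV$. The measurements are
$$y_i=R^\top(v_i+n_i),\qquad y_L=R^\top(v_L-P+n_L),\qquad \Omega_m=\Omega+b_\Omega,\qquad V_m=V+b_V.$$
Here $v_L$ is a known landmark, and the noise is written in the inertial frame. The velocity errors may vary in time and have norms at most $\beta$.

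**Assumption 1.** At least two references are non-collinear, so $\lambda>0$. The landmark range satisfies $\|v_L-P\|\le L$.

**Assumption 2.** The noise is locally square integrable, and the averages of $n_i$ and $n_L$ over $[0,t]$ tend to zero. The power of a signal is the upper limit of its mean square over $[0,t]$. The power of $n_L$ is at most $\sigma_L^2$. The vector noise obeys one of two budgets:

- *Pooled:* the power of $|n|$ is at most $\sigma^2$.
- *Individual:* the power of $\|n_i\|$ is at most $\sigma_i^2$ for each $i$.

This covers zero-mean periodic disturbances. It also covers, almost surely, sampled i.i.d. zero-mean noise of finite variance that is independent of the motion.

The following lemma is the geometric basis of the upper bounds.

**Lemma 1.** *Let*
$$0\le e\le\bar e:=\frac{m_1-m_2}{m_1+m_2},\qquad v^e=v+e\,p_{u_1},\qquad r=(1+e)\sqrt\lambda.$$
*Let $U=\exp(\vartheta[a]_\times)$ with $\vartheta\in[0,\pi]$, and put $\vartheta'=\min\{\vartheta,\pi/2\}$. Then*
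$$f_U(v)\ge\lambda_a\sin^2\vartheta',\qquad f_U(v^e)\ge r^2\sin^2\vartheta'.\tag{5}$$
*Moreover, every $w=[\omega]_\times v$ with $|w|=r$ satisfies*
$$f_U(v^e+w)\ge r^2+\langle\nabla f_U(v^e),w\rangle.\tag{6}$$

**Proof.** See Appendix A.

In particular, for all $y\in H$ and all rotations $G$,
$$\lambda\sin^2\min\{\angle(\mathcal W(y),G),\pi/2\}\le|y-Gv|^2.\tag{7}$$

### B. Prescribed Performance

A *front end* is a map $\Phi$ defined on $H$. A *$\Phi$-filter* is any rule that computes $(\hat R(t),\hat P(t))$ from the records of $\Phi(y)$, $y_L$, $\Omega_m$ and $V_m$ on $[0,t]$. It may know the noise budget, and its memory and computation are unrestricted. Three front ends are of main interest:

- *Semi-direct:* $\Phi(y)=R_y=\mathcal W(y)^\top$.
- *Direct:* $\Phi(y)=(y_i/\|y_i\|)_i$, with a zero reading mapped to zero.
- *Raw:* $\Phi(y)=y$.

The attitude and position *floors* are
$$\varphi_\Phi=\inf_{\text{filters}}\ \sup\ \limsup_{t\to\infty}\angle(\hat R,R),\qquad d_\Phi=\inf_{\text{filters}}\ \sup\ \limsup_{t\to\infty}\|\hat P-P\|.$$
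The suprema run over all motions and noises satisfying Assumptions 1 and 2 with $\beta=0$. Subscripts S and D denote the semi-direct and direct floors.

A prescribed performance requirement $\|\hat RR^\top\|_I\le\xi(t)$ with $\xi(t)\to\xi^\infty$ cannot be guaranteed if $\xi^\infty<\sin^2(\varphi_\Phi/2)$.

**Lemma 2.**

*(i) Suppose that two bodies at rest, with $\angle(R_+,R_-)=2\varphi$ and admissible noises, produce the same signal $\Phi(y(t))$. Then $\varphi_\Phi\ge\varphi$ and $d_\Phi\ge L\sin\varphi$.*

*(ii) Let $0<\varphi<\pi/4$, $\zeta=\sqrt{\tan\varphi}$ and $\chi\in\{-1,1\}$. The complex numbers*
$$z_\pm=\cos\varphi\,(1\pm\chi\zeta)(1+\mathrm i\chi\zeta)=\exp(\pm\mathrm i\varphi)+\chi\zeta\cos\varphi\,(\mathrm i\pm1)\tag{8}$$
*are positive multiples of each other. The deviations $z_\pm-\exp(\pm\mathrm i\varphi)$ are odd in $\chi$ and have squared modulus $\sin2\varphi$.*

**Proof.** For (i), give both bodies the same exact reading $y_L$, of length $L$ and perpendicular to the axis of $R_+^\top R_-$. The positions $v_L-R_\pm y_L$ are $2L\sin\varphi$ apart. All filter inputs coincide, so the triangle inequality gives both bounds.

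For (ii), expand the product and use $\zeta<1$ and $2\zeta^2\cos^2\varphi=\sin2\varphi$. ∎

Below, $\chi(t)$ is a square wave of zero mean. Its period can be arbitrarily short.

The filters use a window $[t-T,t]$ with $0<T\le t$, and $\mathbb E$ denotes the average over $\tau$ in this window. Integrate $\dot F=F[\Omega_m]_\times$ on $\mathbb{SO}(3)$ and put $\Gamma(\tau)=F(t)^\top F(\tau)$. The readings transported to the current body frame are
$$\Gamma(\tau)y(\tau)=R(t)^\top\big(v+\tilde n(\tau)\big),\qquad \tilde n=Qn+(Q-\mathbf I_3)v,\tag{9}$$
where $Q(\tau)=R(t)\Gamma(\tau)R(\tau)^\top$. Since $Q(t)=\mathbf I_3$ and $Q$ turns at rate at most $\beta$, the operator norm of $Q-\mathbf I_3$ is at most $\beta T$.

The body-frame landmark $x_L=R^\top(v_L-P)$ and the position are estimated by
$$\hat x_L=\mathbb E\Big[\Gamma(\tau)y_L(\tau)-\int_\tau^t\Gamma V_m\Big],\qquad \hat P=v_L-\cos\bar\varphi\,\hat R\hat x_L,\tag{10}$$
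where $\bar\varphi\in[0,\pi/2]$ is a design constant. By (4),
$$\|\hat P-P\|\le L\sin\bar\varphi+L\big(\angle(\hat R,R)-\bar\varphi\big)_++\|\hat x_L-x_L\|.\tag{11}$$

Let $\delta$ be the largest of $|\mathbb E\tilde n|$, $\|\hat x_L-x_L\|$, and the amounts by which the root mean square of $\tilde n$ over the window exceeds its budget ($\sigma$ or $\sigma_i$).

The noise is said to have *memory $h$* if, on every window of length $T$, each noise mean and each excess over the levels in Assumption 2 is at most $h/T$. Admissible periodic noise has memory proportional to its period. Throughout, $C$ and $\delta_0$ denote positive constants depending only on the references, weights, noise levels and $L$.

**Proposition 1.** *If $\beta=0$ and $T=t$, then $\delta\to0$. If the noise has memory $h$ and $T=\min\{t,\sqrt{h/\beta}\}$, then*
$$\delta\le C\big(h/t+\sqrt{h\beta}\big)\quad\text{whenever}\quad h/t+\sqrt{h\beta}\le1.$$

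**Proof.** From (9),
$$|\mathbb E\tilde n|\le|\mathbb En|+\beta T(\mathbb E|n|+|v|),\qquad (\mathbb E|\tilde n|^2)^{1/2}\le(\mathbb E|n|^2)^{1/2}+\beta T|v|,$$
and the same holds for each sensor. Also, $\frac{d}{d\tau}(\Gamma x_L)=\Gamma(b_\Omega\times x_L+b_V-V_m)$, so
$$\|\hat x_L-x_L\|\le\|\mathbb En_L\|+\beta T\,(\mathbb E\|n_L\|+L+1).$$
The first claim follows. For the second, use $h/T\le h/t+\sqrt{h\beta}$ and $\beta T\le\sqrt{h\beta}$. ∎

## IV. Pose Filters on SE(3) and Their Error Floors

### A. Semi-direct Pose Filter

A reconstructed attitude tells the filter which cone the reading lay in. The design therefore fits the attitude to these cones.

Let $s=\sigma^2/\lambda$ and $U(\tau)=\Gamma(\tau)R_y(\tau)^\top$. For a trial rotation $\hat G$, define $g_e(\hat G)\in\mathbb R^3$ by
$$\omega^\top g_e(\hat G)=\mathbb E\big\langle\nabla f_U(\hat Gv^e),\ \hat G[\omega]_\times v\big\rangle\qquad\forall\omega\in\mathbb R^3.$$
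Consider the following design:
$$\hat G_0\in\arg\min_{\hat G}\ \mathbb Ef_U(\hat Gv),\tag{12}$$
$$\hat R^\top\in\arg\min\big\{|\hat Gv-\hat G_0v|:g_e(\hat G)=0\big\},\qquad e=\min\{\sqrt{1+s}-1,\ \bar e\}.\tag{13}$$
If $g_e$ has no zero, set $\hat R^\top=\hat G_0$. The position estimate is (10), with $\bar\varphi\in[0,\pi/4)$ defined by
$$S(\bar\varphi)=\frac{s+e^2}{2(1+e)},\qquad S(\theta):=\sin\theta+\cos\theta-1.\tag{14}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with the pooled budget, and let $0<s<0.3$. Then*
$$\tfrac12\arcsin s\ \le\ \varphi_{\rm S}\ \le\ \bar\varphi\ \le\ \tfrac12\arcsin(s+s^2/4),$$
*and $L\sin(\frac12\arcsin s)\le d_{\rm S}\le L\sin\bar\varphi$. If, in addition,*
$$\sqrt{1+s}\le\frac{2m_1}{m_1+m_2},\tag{15}$$
*then*
$$\varphi_{\rm S}=\bar\varphi=\frac12\arcsin\frac{\sigma^2}{\lambda},\qquad d_{\rm S}=L\sin\varphi_{\rm S}.$$
*For any $\beta$, whenever $\delta\le\delta_0$, the filter (10), (12), (13) satisfies*
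$$\angle(\hat R,R)\le\bar\varphi+C\delta,\qquad\|\hat P-P\|\le L\sin\bar\varphi+C\delta.\tag{16}$$

When $m_1>m_2$, condition (15) holds for all sufficiently small noise. The floor is then exact for any number of sensors.

**Proof.** *Step 1: lower bound.* Let $\varphi=\frac12\arcsin s$, and place two bodies at rest with $R_\pm^\top=\exp(\pm\varphi[u_1]_\times)$. With $z_\pm$ from (8), let their readings be
$$y_\pm=c_{u_1}+{\rm Re}(z_\pm)\,p_{u_1}+{\rm Im}(z_\pm)\,q_{u_1}.\tag{17}$$
By (1) and Lemma 2(ii), both noises have zero mean and power $\lambda\sin2\varphi=\sigma^2$.

Write $z_\pm=|z_\pm|\exp(\mathrm i\psi)$ and $U=\exp(\psi[u_1]_\times)$. Then $y_\pm=UD_\pm v$, where
$$D_\pm=u_1u_1^\top+|z_\pm|(\mathbf I_3-u_1u_1^\top).$$
The matrix $D_\pm M$ is symmetric, positive semidefinite and of rank at least two. For $0<\vartheta\le\pi$, (1) and (3) therefore give
$$\langle y_\pm,\ Uv-U\exp(\vartheta[a]_\times)v\rangle=(1-\cos\vartheta)\big({\rm Tr}\{D_\pm M\}-a^\top D_\pm Ma\big)>0.$$
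Hence $\mathcal W(y_+)=\mathcal W(y_-)=U$ at all times, and Lemma 2(i) gives the lower bounds.

*Step 2: an inequality for $g_e$.* Return to a general scenario and put $G=R(t)^\top$. By (9), $G(v+\tilde n(\tau))\in C_{U(\tau)}$. Define
$$s'=\frac{\mathbb E|\tilde n|^2}{\lambda}+\frac{3|\mathbb E\tilde n|}{\sqrt\lambda}.$$
For $\delta\le\delta_0$, with $\delta_0$ small enough, $s'\le s+C\delta\le0.3$. This step applies both to $e=0$ and to the value in (13), which is below $0.15$.

Take any $\hat G$ with $|Gv-\hat Gv|^2\le2\lambda$. Write $G=\hat G\exp(\varphi[u]_\times)$ with $\|u\|=1$ and $\varphi\in[0,\pi]$. Define $\theta\in[0,\pi/2]$ by
$$|Gv-\hat Gv|=2\sqrt\lambda\sin(\theta/2).$$
By (2), $\varphi\le\theta$. Put
$$\Delta=\exp(\varphi[u]_\times)v-v=\sin\varphi\,q_u-(1-\cos\varphi)p_u,\qquad w=r\,q_u/\sqrt{\lambda_u}.$$
By (3), $p_{u_1}$ is orthogonal to $q_u$. Consequently,
$$|\Delta|^2=2\lambda(1-\cos\theta),\qquad\langle\Delta,w\rangle=r|\Delta|\cos(\varphi/2)\ge(1+e)\lambda\sin\theta,$$
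$$-\langle\Delta,p_{u_1}\rangle=(1-\cos\varphi)\langle p_u,p_{u_1}\rangle\le(1-\cos\varphi)\lambda_u=\lambda(1-\cos\theta).$$
For the test point $X=\hat G(v^e+w)$, these relations yield
$$|Gv-X|^2=|\Delta-e\,p_{u_1}-w|^2\le r^2+\lambda\big[e^2-2(1+e)S(\theta)\big].$$
Since $S(\theta)\ge0$, it follows that $|Gv-X|\le\frac32\sqrt\lambda$.

The transported reading lies in $C_U$, so
$$\mathbb Ef_U(X)\le\mathbb E|G(v+\tilde n)-X|^2\le|Gv-X|^2+\lambda s'.$$
On the other hand, (6) applied to $\hat G^\top U$ gives
$$\mathbb Ef_U(X)\ge r^2+\frac r{\sqrt{\lambda_u}}\,u^\top g_e(\hat G).$$
Combining the last three displays,
$$\frac r{\sqrt{\lambda_u}}\,u^\top g_e(\hat G)\le\lambda\big[s'+e^2-2(1+e)S(\theta)\big].\tag{18}$$
Thus every zero of $g_e$ in this region satisfies
$$S(\theta)\le\frac{s'+e^2}{2(1+e)}\le0.15.\tag{19}$$
If also $\theta\le\pi/4$, then $\theta<0.17$.

*Step 3: the preliminary estimate is close.* By minimality,
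$$\mathbb Ef_U(\hat G_0v)\le\mathbb Ef_U(Gv)\le\mathbb E|\tilde n|^2\le0.3\lambda.$$
So some $U$ in the window has $f_U(\hat G_0v)+f_U(Gv)\le0.6\lambda$. By (5), each $G'\in\{\hat G_0,G\}$ is at an angle $\vartheta<\pi/3$ from this $U$. By (2) and (5),
$$|Uv-G'v|^2\le\frac{f_U(G'v)}{\cos^2(\vartheta/2)}\le\tfrac43f_U(G'v).$$
Hence $|Gv-\hat G_0v|^2\le1.6\lambda$, which means $\cos\theta\ge0.2$ at $\hat G_0$.

Stationarity gives $g_0(\hat G_0)=0$, so (19) holds with $e=0$. Since $S>0.17$ on $[\pi/4,\arccos0.2]$, we obtain $\theta<0.17$ at $\hat G_0$.

*Step 4: the final estimate.* Parametrize trial rotations by $\varrho=\sin(\varphi/2)u$. By (2), the set $\theta\le\pi/4$ is the ellipsoid
$$\varrho^\top\bar M\varrho\le\lambda\sin^2(\pi/8).$$
On its boundary, (18) gives $\varrho^\top g_e<0$. The continuous field $-g_e$ is therefore homotopic there to the identity through nonvanishing fields. By Brouwer degree, it has a zero inside, and this zero has $\theta<0.17$.

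The zero selected in (13) is at least as close to $\hat G_0$, so
$$|\hat R^\top v-Gv|\le3(0.17)\sqrt\lambda<2\sqrt\lambda\sin(\pi/8).$$
It therefore lies in the ellipsoid and satisfies (19). The derivative of $S$ is bounded away from zero on $[0,0.17]$, so $\varphi\le\theta\le\bar\varphi+C\delta$. With (11), this proves (16). Proposition 1 then gives the upper bounds on the floors.

Finally, $\sin2\theta=(1+S(\theta))^2-1$. Since $e\le s$, (14) gives $S(\bar\varphi)\le s/2$, and hence $\sin2\bar\varphi\le s+s^2/4$. Under (15), $e=\sqrt{1+s}-1$. Then $S(\bar\varphi)=e$ and $\sin2\bar\varphi=s$. ∎

### B. Direct Pose Filter

Let $N=2$ with individual budgets $0<\sigma_i<1$. A third direction formed by a cross product, as in [1], is a function of the two normalized readings and adds no information. After reversing the signs of $v_2$ and $y_2$ if necessary, $\iota=\angle(v_1,v_2)\le\pi/2$. Define
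$$\alpha_i=\tfrac12\arcsin\sigma_i^2,\qquad\rho=\frac{\sqrt{\sin^2\alpha_1+\sin^2\alpha_2+2\sin\alpha_1\sin\alpha_2\cos\iota}}{\sin\iota}.\tag{20}$$

Split $\iota=\iota_1+\iota_2$ into positive angles with $\sin\iota_1/\sin\iota_2=\sin\alpha_1/\sin\alpha_2$. The identity
$$\sin^2\iota=\sin^2\iota_1+\sin^2\iota_2+2\sin\iota_1\sin\iota_2\cos\iota$$
shows that $\sin\alpha_i=\rho\sin\iota_i$. Let $u$ be the unit vector between $v_1$ and $v_2$ at the angles $\iota_1$ and $\iota_2$ from them.

Write $d_i(\tau)=\Gamma(\tau)y_i(\tau)/\|y_i(\tau)\|$, and consider the design
$$\hat d_i\in\arg\max_{\|x\|=1}\mathbb E(x^\top d_i)_+^2,\tag{21}$$
$$\hat R^\top=\mathcal W\big(\cos\alpha_1\,\hat d_1,\ \cos\alpha_2\,\hat d_2\big),\qquad k_i=1/\sin2\iota_i.\tag{22}$$
The estimate (21) is a one-sided version of the principal axis of directional statistics [18].

**Lemma 3.** *Let a vector signal $Y$ have mean $\mu\ne0$ and $\mathbb E\|Y-\mu\|^2\le\gamma\|\mu\|^2$ with $\gamma<1$. Let $d=Y/\|Y\|$, and let $\hat d$ maximize $\mathbb E(x^\top d)_+^2$ over unit vectors $x$. Then $\angle(\hat d,\mu)\le\frac12\arcsin\gamma$.*

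**Proof.** See Appendix B.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $N=2$ and individual budgets $0<\sigma_i<1$. If $\rho<1$, then*
$$\varphi_{\rm D}=\arcsin\rho,\qquad d_{\rm D}=L\rho.$$
*In this case the filter (10), (21), (22) with $\bar\varphi=\arcsin\rho$ satisfies (16) whenever $\delta\le\delta_0$. If $\rho\ge1$, then $\varphi_{\rm D}\ge\pi/2$.*

Both filters of [1] normalize their vector readings, so the lower bound applies to both for every choice of gains and performance function.

**Proof.** Let $\varphi=\arcsin\min\{\rho,1\}$, and place two bodies at rest with $R_\pm^\top=\exp(\pm\varphi[u]_\times)$. The unit vectors $R_\pm^\top v_i$ are separated by an angle $2\alpha_i'$, where
$$\sin\alpha_i'=\sin\varphi\sin\iota_i\le\sin\alpha_i.$$
Identify their plane with $\mathbb C$ so that they become $\exp(\pm\mathrm i\alpha_i')$. Let sensor $i$ read (8) with the angle $\alpha_i'$. Its noise has zero mean and power $\sin2\alpha_i'\le\sigma_i^2$, and its normalized reading is the same for both bodies. Lemma 2(i) gives the lower bounds.

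Now let $\rho<1$. The weights in (22) satisfy $k_1\sin2\iota_1=k_2\sin2\iota_2$, so $u$ is an eigenvector of $M$. Its eigenvalue exceeds the other in-plane eigenvalue by
$$\sum_ik_i\cos2\iota_i=\frac{\sin2\iota}{\sin2\iota_1\sin2\iota_2}\ge0.$$
The third eigenvalue is zero. Therefore
$$\lambda=\sum_ik_i\sin^2\iota_i=\rho^{-2}\sum_ik_i\sin^2\alpha_i.$$

By (9), the transported reading of sensor $i$ has mean within $C\delta$ of $R^\top v_i$ and variance at most $(\sigma_i+\delta)^2$. For small $\delta$, Lemma 3 gives $\angle(\hat d_i,R^\top v_i)\le\alpha_i+C\delta$. Inequalities (4) and (7) now yield
$$\sin^2\min\{\angle(\hat R,R),\pi/2\}\le\frac1\lambda\sum_ik_i(\sin\alpha_i+C\delta)^2\le\rho^2+C\delta.$$
Since $\rho<1$, this and (11) prove (16). Proposition 1 completes the proof. ∎

### C. Other Front Ends and Comparison

One might hope to remove the floor by replacing least squares with a better reconstruction. The next result rules this out.

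**Theorem 3.** *Let Assumptions 1 and 2 hold with the pooled budget. If $\Phi$ is injective, then $\varphi_\Phi=d_\Phi=0$. Suppose instead that either*

*(a) $N=2$ and $\Phi$ is not injective, or*

*(b) $N\ge2$, and $\Phi$ takes values in $\mathbb{SO}(3)$ and is continuous on some nonempty open subset of $H$.*

*Then $\varphi_\Phi\ge c\,\sigma^2$ for all sufficiently small $\sigma$, where $c>0$ depends on $\Phi$, the references and the weights.*

Floors are nondecreasing in $\sigma$. With two references and any $\sigma>0$, zero error is therefore possible only if the front end discards nothing.

**Proof.** If $\Phi$ is injective, the filter can recover $y$ and set $\hat R^\top=\mathcal W(\mathbb E[\Gamma y])$ and $\bar\varphi=0$. Both errors tend to zero by (7), (11) and Proposition 1.

Otherwise, define
$$\mathcal L={\rm span}\{y-y':\Phi(y)=\Phi(y')\}.$$
Call $G_+v-G_-v$ a *chord* when $G_\pm\in\mathbb{SO}(3)$. We first show that $\mathcal L$ contains chords of every sufficiently small length.

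In case (a), take $0\ne z\in\mathcal L$. Let $A$ be the linear map on ${\rm span}\{v_1,v_2\}$ with $Av_i=z_i$. Let its singular values be $a_1\ge a_2$, with right singular vectors $b_1,b_2$, and put
$$\omega=\sqrt{a_1^2-a_2^2}\;b_2+a_2\,(b_1\times b_2).$$
The vectors $\omega\times b_1$ and $\omega\times b_2$ are orthogonal, with lengths $a_1$ and $a_2$. The same is true of $Ab_1$ and $Ab_2$. Hence $z=G[\omega]_\times v$ for some rotation $G$. The rotations $G_\pm=G\exp(\pm\varphi[\omega/a_1]_\times)$ give the chord $(2\sin\varphi/a_1)z$, as required.

In case (b), $\mathcal L$ has codimension at most three. If not, some four-dimensional subspace would meet $\mathcal L$ only at zero, and $\Phi$ would be injective on each of its translates. This would map an open subset of $\mathbb R^4$ continuously and injectively into a 3-manifold, contrary to invariance of domain.

There is thus a linear map $H\to\mathbb R^3$ with kernel $\mathcal L$. It cannot be locally injective everywhere on the closed 3-manifold $\{Gv\}$, since its image would then be both open and compact. So $\mathcal L$ contains arbitrarily short nonzero chords. The set of their lengths is semialgebraic by the Tarski–Seidenberg theorem [19], hence a finite union of points and intervals. It therefore contains an interval $(0,\ell_0)$.

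In either case, fix a basis $y^j-\bar y^j$ of $\mathcal L$ with $\Phi(y^j)=\Phi(\bar y^j)$. Expand a chord of small length $\ell$ as
$$G_+v-G_-v=\sum_j\epsilon_j(y^j-\bar y^j).$$
After swapping $y^j$ and $\bar y^j$ where necessary, $\epsilon_j\ge0$ and $\epsilon=\sum_j\epsilon_j=O(\ell)$. Put
$$y^0=\frac{G_+v-\sum_j\epsilon_jy^j}{1-\epsilon}=\frac{G_-v-\sum_j\epsilon_j\bar y^j}{1-\epsilon}.$$

Place two bodies at rest with $R_\pm^\top=G_\pm$. During a fraction $\epsilon_j$ of each period, let them read $y^j$ and $\bar y^j$, respectively. For the rest of the period, let both read $y^0$. Their mean readings are $G_\pm v$, and their front-end outputs coincide.

Since $|y^0-G_\pm v|=O(\ell)$, the noise powers are $O(\ell)$. Take $\ell$ to be a small constant times $\sigma^2$. By (2), $\angle(G_+,G_-)\ge\ell/\sqrt{{\rm Tr}\{M\}}$, and Lemma 2(i) finishes the proof. ∎

**Corollary 1.** *Consider two equally weighted references at an angle $0<\iota\le80^\circ$, and put $\kappa=\sin(\iota/2)$. Let each sensor have the individual budget $0<\sigma_0^2<0.3\kappa^2$. The raw floor is zero, and*
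$$\sin\varphi_{\rm D}=\frac1\kappa\sin\Big(\frac12\arcsin\sigma_0^2\Big),\qquad\sin2\varphi_{\rm S}=\frac{\sigma_0^2}{\kappa^2},\qquad\frac{\sin\varphi_{\rm S}}{\sin\varphi_{\rm D}}>\frac1\kappa.$$

**Proof.** The formula for $\varphi_{\rm D}$ is Theorem 2. For the semi-direct floor, take $k_1=k_2=1$. Then $u_1$ bisects the references, $\lambda=2\kappa^2$ and $s=\sigma_0^2/\kappa^2$. Condition (15) reads $\sqrt{1+s}\le1+\cos\iota$, which holds. The individual budgets imply the pooled budget $2\sigma_0^2$, and (17) divides the power equally between the sensors. Both bounds of Theorem 1 therefore apply.

With $\alpha=\frac12\arcsin\sigma_0^2<\varphi_{\rm S}$, the two formulas give
$$\sin\varphi_{\rm D}=\kappa\sin\varphi_{\rm S}\,\frac{\cos\varphi_{\rm S}}{\cos\alpha}<\kappa\sin\varphi_{\rm S}.\qquad∎$$

**Remark 1.** The semi-direct filter of [1] normalizes the readings and appends their cross product before reconstruction. In the setting of Corollary 1, the two readings in (17) have equal lengths, and their cross product is a positive multiple of $U(v_1\times v_2)$. Neither operation changes the reconstruction. The lower bound $\varphi_{\rm S}$ thus holds for that front end as well.

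**Remark 2.** Under noise of memory $h$ and velocity errors at most $\beta$, Proposition 1 and (16) give the performance function
$$\angle(\hat R,R)\le\bar\varphi+C\big(h/t+\sqrt{h\beta}\big),$$
valid once the bracket is sufficiently small. It is uniform over motions and initial poses. The lower bounds hold for every $h>0$, since their noise can have an arbitrarily short period.

### D. Simplified Steps of the Proposed Pose Filters

*Step 1:* Choose $T$ as in Proposition 1, and integrate $\dot F=F[\Omega_m]_\times$.

*Step 2:* Transport the window of reconstructed attitudes, or of unit readings, with $\Gamma$.

*Step 3:* Compute $\hat R$ from (12) and (13) for the semi-direct filter, or from (21) and (22) for the direct filter.

*Step 4:* Compute $\hat P$ from (10), advance the window, and repeat.

## V. Numerical Illustration

The table evaluates Corollary 1 and the corresponding position floors for $L=10$ m. Its entries come from the formulas, not from simulation. The raw floors are zero in every row.

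| $\iota$ | $\sigma_0^2$ | $\varphi_{\rm D}$ | $\varphi_{\rm S}$ | $d_{\rm D}$ | $d_{\rm S}$ |
|---|---|---|---|---|---|
| $54.7^\circ$ | 0.03 | $1.87^\circ$ | $4.08^\circ$ | 0.33 m | 0.71 m |
| $30^\circ$ | 0.01 | $1.11^\circ$ | $4.29^\circ$ | 0.19 m | 0.75 m |
| $15^\circ$ | 0.0025 | $0.55^\circ$ | $4.22^\circ$ | 0.10 m | 0.74 m |

The first row uses the references of [1], with a standard deviation of $0.1$ per component. The residual level $\xi^\infty=0.07$ chosen there corresponds to about $31^\circ$, well above both floors. The other rows correspond to gravity and a magnetic field with dips of $60^\circ$ and $75^\circ$.

## VI. Conclusion

Normalizing the readings or reconstructing the attitude before filtering turns zero-mean noise into a worst-case steady-state error that no causal filter can remove. This error has been determined exactly for two normalized vectors with $\sigma_i<1$ and $\rho<1$, and for least-squares reconstruction with $s<0.3$ under (15). It limits how small a prescribed residual set can be, and it separates the two architectures in accuracy as well as in cost.

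The floors concern noise of unknown waveform. They do not apply if, for example, the noise is known to be isotropic. The filters store a window of data and treat velocity bias as a bounded disturbance. The exact semi-direct floor outside the stated conditions, and the exact direct floor for more than two sensors, remain open.

## Appendix A: Proof of Lemma 1

Let $y\in C_U$. Then $\vartheta$ maximizes $\psi\mapsto\langle y,\exp(\psi[a]_\times)v\rangle$. By (1), the projection of $y$ onto ${\rm span}\{p_a,q_a\}$ lies on the closed ray at the angle $\vartheta$ from $p_a$. A positive multiple of $p_a$ of length $\ell$ is at distance $\ell\sin\vartheta'$ from that ray. The projection of $v$ is $p_a$, which proves the first part of (5).

Next, $v^e=Dv$ with $D=(1+e)\mathbf I_3-e\,u_1u_1^\top$. By (3), $\langle v^e,q_a\rangle=0$. With $\eta=1-(a^\top u_1)^2$,
$$\langle v^e,p_a\rangle=(1+e)\lambda_a-e\,m_1\eta,\qquad\lambda_a-\lambda=m_1-a^\top Ma\ge(m_1-m_2)\eta.$$
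The condition $e\le\bar e$ is equivalent to $e\,m_1\le\frac12(1+e)(m_1-m_2)$. Hence
$$\langle v^e,p_a\rangle\ge\tfrac12(1+e)(\lambda_a+\lambda)\ge r\sqrt{\lambda_a}.$$
The projection of $v^e$ is thus a positive multiple of $p_a$ of length at least $r$. This proves the second part of (5).

If $f_U(v^e)\ge r^2$, then (6) follows from convexity. Suppose that $f_U(v^e)<r^2$, and let $y^*$ be the point of $C_U$ nearest to $v^e$. By (5), every rotation maximizing $\langle y^*,Gv\rangle$ has angle less than $\pi/2$. In particular, $\vartheta<\pi/2$.

As a function of the unit quaternion of $G$, the expression $\langle y,Gv\rangle$ is a quadratic form. Its symmetric matrix $K(y)$ is Davenport's matrix [3], which is linear in $y$. The largest eigenvalue of $K(y^*)$ is simple. Otherwise its eigenspace would contain a unit quaternion with zero scalar part, giving a maximizer of angle $\pi$.

Let $\Pi$ be the orthogonal projector onto $\{U[\omega]_\times v:\omega\in\mathbb R^3\}$. A reading $y$ lies in $\ker\Pi$ exactly when $U$ is a critical point of $G\mapsto\langle y,Gv\rangle$. Equivalently, the quaternion of $U$ is an eigenvector of $K(y)$. So $C_U\subset\ker\Pi$. By simplicity and continuity of the eigenvalues, all points of $\ker\Pi$ near $y^*$ belong to $C_U$.

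Hence $y^*$ is the orthogonal projection of $v^e$ onto $\ker\Pi$. This gives $f_U(v^e)=|\Pi v^e|^2$ and $\nabla f_U(v^e)=2\Pi v^e$. Therefore
$$f_U(v^e+w)\ge|\Pi(v^e+w)|^2=f_U(v^e)+\langle\nabla f_U(v^e),w\rangle+|\Pi w|^2.$$
The vector $Uw$ lies in the range of $\Pi$, has length $r$, and satisfies $\langle w,Uw\rangle\ge r^2\cos\vartheta$. Thus $|\Pi w|^2\ge r^2\cos^2\vartheta$. Adding $f_U(v^e)\ge r^2\sin^2\vartheta$ proves (6). ∎

## Appendix B: Proof of Lemma 3

Scale $Y$ so that $\|\mu\|=1$, and put $J(x)=\mathbb E(x^\top d)_+^2$. Since $x^\top\mu\le\mathbb E\big[\|Y\|(x^\top d)_+\big]$ and $\mathbb E\|Y\|^2\le1+\gamma$, the Cauchy–Schwarz inequality gives
$$(x^\top\mu)_+^2\le(1+\gamma)J(x).\tag{23}$$
In particular, $J(\hat d)\ge J(\mu)>1/2$.

Write $\mu=\cos\alpha\,\hat d+\sin\alpha\,b$, with $b\perp\hat d$ a unit vector and $\alpha\in[0,\pi]$. Let $\nu_1=\hat d^\top d$ and $\nu_2=b^\top d$, so $\nu_1^2+\nu_2^2\le1$. Stationarity of $J$ on the sphere gives $\mathbb E[(\nu_1)_+\nu_2]=0$.

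For $A,B\ge0$, checking each sign of $\nu_1$ shows that
$$(A\nu_1+B\nu_2)_+^2\le B^2+(A^2-B^2)(\nu_1)_+^2+2AB(\nu_1)_+\nu_2.$$
Averaging yields
$$J(A\hat d+Bb)\le B^2+(A^2-B^2)J(\hat d).\tag{24}$$

If $\pi/4\le\alpha\le\pi/2$, then (24) gives $J(\mu)\le\sin^2\alpha+\frac12\cos2\alpha=\frac12$. If $\alpha>\pi/2$, then $(\mu^\top d)_+^2\le1-(\nu_1)_+^2$, so $J(\mu)<\frac12$. Both cases are impossible, and therefore $\alpha<\pi/4$.

Finally, (24) gives $J(\hat d+b)\le1$. By (23), $(\cos\alpha+\sin\alpha)^2\le1+\gamma$, that is, $\sin2\alpha\le\gamma$. ∎
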